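# Spectral Clustering on an Adaptive Budget: Paying Only for the Tail of the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for spectral clustering from a few entries of an $n\times n$ similarity matrix are usually worst-case, or else assume incoherence or positive semidefiniteness. We show that adaptive queries can exploit spectral decay without either assumption. Let the entries lie in $[0,1]$, and let $T_k$ be the squared Frobenius distance to the nearest matrix of rank $k$. With high probability, $O(nk\log n)$ queries recover the matrix to spectral error $\sqrt{(T_k+n)/k}$. If the Laplacian eigengap $\gamma$ is at least a large constant times $n/k$, they also recover the second Laplacian eigenvector to error $O(\sqrt{(T_k+n)/k}/\gamma)$. Over a wide range of parameters, both bounds are minimax optimal up to the logarithm in the budget. On well-clustered matrices of constant rank, $O(n\log n)$ adaptive queries reach an accuracy that costs non-adaptive algorithms $\Omega(n^{3/2})$. The method also finds a rank-$k$ approximation with squared Frobenius error $(1+\epsilon)T_k+\epsilon n$ from $O(nk\epsilon^{-1}\log n)$ entries.

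## 1 Introduction

When each similarity requires an experiment or a human judgment, the cost of spectral clustering is the number of entries it reads. Shamir and Tishby [23] asked how well the second Laplacian eigenvector $\mathbf v_2$ can be estimated from $b$ entries. For uniform sampling they gave an error bound with leading term $\sqrt{n^3\log n/b}\,/\gamma$, where $\gamma$ is the eigengap. They also proposed an adaptive algorithm, which did better in experiments but came with no better guarantee. The Nyström method, their point of comparison, did well on some datasets and badly on others.

This leaves two questions. What does adaptivity gain? And can one algorithm benefit from whatever low-rank structure the data has, while remaining safe when it has none?

We answer both in terms of $T_k$, the sum of the squared singular values beyond the first $k$. Let the similarities lie in $[0,1]$, and let $\gamma\ge Cn/k$ for a suitable constant $C$. We estimate $\mathbf v_2$ from $O(nk\log n)$ adaptive queries, with error
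$$O\left(\frac1\gamma\sqrt{\frac{T_k+n}{k}}\right).\tag{1}$$
The algorithm knows neither $T_k$ nor $\gamma$. The trivial bound $T_k\le n^2$ gives the rate of [23]. As the tail shrinks, the error improves by a factor of up to $\sqrt n$.

For $C\le k\le n/(C\log n)$ and $C(\sqrt{T_k/k}+n/k)\le\gamma\le n/8$, we show that (1) is minimax optimal up to the logarithm in the budget. We also show that the condition on $\gamma$ is necessary, and that non-adaptive algorithms cannot attain (1) even at rank four.

Behind (1) is a theorem on approximating any matrix whose entries lie in known intervals. It also gives low-rank approximation with relative error and a small additive term. For distance matrices, this term is $n$ times smaller than in earlier work, at the cost of one logarithm in the budget.

Our results are theoretical, and the constants are not optimized. The algorithms spend part of their budget on complete rows and columns, which are charged entry by entry.

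### 1.1 Related Work

Adaptive strategies for budgeted clustering were developed further in [13, 25]. For worst-case bounded matrices, uniform sampling achieves spectral error $\epsilon n$ with $\tilde O(n/\epsilon^2)$ queries [1], and adaptive algorithms need $\Omega(n/\epsilon^2)$ [5]. Any substantial gain must therefore depend on the matrix.

Matrix completion exploits low rank under incoherence assumptions; see [8], and [7] for recent bounds. Krishnamurthy and Singh [18] used adaptivity to remove the assumption on one of the two singular subspaces. Without incoherence, Kelner et al. [17] complete 99% of the rows and columns from random entries. This does not control the spectral norm of the error, or $\mathbf v_2$.

The closest results concern two special classes. For positive semidefinite (PSD) matrices, Musco and Woodruff [21] obtained relative-error low-rank approximation in sublinear time, and Bakshi, Chepurko and Woodruff [2] reduced the budget to $\tilde O(nk/\epsilon)$. For distance matrices of arbitrary metrics, Indyk et al. [16], improving on [3], obtained squared error $T_k+\epsilon\|A\|_F^2$ from $O(nk/\epsilon)$ entries. Section 3.3 recovers the first guarantee and strengthens the second.

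Several of our tools are known:

- Sampling rows by squared length is due to [14], and its spectral analysis to [22]. Repeating it on a residual is due to [11], whose argument is the first half of Lemma 3. These methods need the row norms, which our budget does not cover.
- Rejection sampling against an entrywise upper bound is used in [10]. See also [6] for length-squared sampling of PSD matrices.
- Reading the row and column through a large residual entry is the idea of cross approximation [4].
- Sampling columns and entries by leverage appears in [12] and [9], and the metric median is described in [15].

## 2 Setting and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $X$ has entries $x_{ij}$, rows $X_i$, singular values $\sigma_1(X)\ge\sigma_2(X)\ge\dots$, and a best rank-$k$ approximation $[X]_k$. For the unknown real $n\times n$ matrix $A$, put
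$$\sigma_i=\sigma_i(A),\qquad T_k=\|A-[A]_k\|_F^2 .$$

A query returns one entry of $A$ exactly. An algorithm is *non-adaptive* if it chooses all positions before seeing any values. Our bounds on the number of queries hold on every run. Throughout, $1\le k\le n$, $0<\delta<1/2$ and $\ell=\log(2n/\delta)$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

An *envelope* for $A$ is a pair of known matrices $(Z,M)$ with $|a_{ij}-z_{ij}|\le m_{ij}$ for all $i,j$. Its *size* is
$$\nu=\|M\|_F^2/n.$$
If all entries lie in $[-1,1]$, we take $Z=0$ and $m_{ij}=1$, so that $\nu=n$. We assume $\nu>0$, since otherwise $A$ is known.

A *similarity matrix* is symmetric with entries in $[0,1]$. Its degrees are $d_i=\sum_ja_{ij}$, and its Laplacian is $L=\operatorname{diag}(d)-A$. The diagonal of $A$ does not affect $L$, so we do not require it to equal one. The eigenvalues of $L$ are $0=\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenvectors $\mathbf v_1=\mathbf 1/\sqrt n,\mathbf v_2,\dots$. The *error* of an estimate $\hat{\mathbf v}$ is $\min_\pm\|\hat{\mathbf v}\pm\mathbf v_2\|$.

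We use two inequalities for independent random $h\times h$ matrices $X^t$ with $\|X^t\|\le\rho$ [24].

- **Chernoff.** If the $X^t$ are PSD and $\sum_t\mathbb EX^t=I$, then $\sum_tX^t\succeq I/2$ except with probability $he^{-1/(8\rho)}$.
- **Bernstein.** If the $X^t$ are centered, and $\|\sum_t\mathbb EX^tX^{t\top}\|$ and $\|\sum_t\mathbb EX^{t\top}X^t\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum_tX^t\Big\|\ge x\Big)\le2h\exp\Big(-\frac{x^2}{2v+2\rho x/3}\Big).$$

The *median* of a list of matrices is defined as follows. Around each member, take the smallest Frobenius ball containing more than half of the list. The median is a member whose ball is smallest.

## 3 Results

We first approximate $A$, then the eigenvectors of $L$, and finally $[A]_k$. We assume $k\le n/C$ in the proofs, since otherwise the budget allows reading all of $A$. Failure probabilities of $O(\delta)$ are reduced to $\delta$ by rescaling $\delta$.

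### 3.1 Approximating the Matrix

The algorithm maintains a low-rank guess $B$. It searches for entries that $B$ predicts badly, and reads the rows and columns in which they occur. It uses two procedures.

**Draw$(B)$.** Put $w_{ij}=2m_{ij}^2+2(z_{ij}-b_{ij})^2$. Repeat the following trial at most $n$ times: choose $(i,j)$ with probability proportional to $w_{ij}$, query $a_{ij}$, and with probability $(a_{ij}-b_{ij})^2/w_{ij}$ stop and return $(i,j)$. If every trial fails, return nothing.

**Core$(E,U,V,N)$.** Here $U,V$ are $n\times h$ with orthonormal columns, and each entry of $E$ is available for one query. Sample $N$ independent positions from the distribution
$$\pi_{ij}=\frac{\|U_i\|^2+\|V_j\|^2}{2nh},$$
and return the average of $e_{ij}U_i^\top V_j/\pi_{ij}$.

> **Algorithm 1: Matrix Approximation**
>
> **Input:** $k$, $\delta$, an envelope $(Z,M)$.
>
> *Phase 1.* Set $B^0=[Z]_k$ and $J=\lceil\log_2(n/\delta)\rceil$. For $t=0,\dots,J-1$, writing $R=A-B^t$:
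>
> 1. Call Draw$(B^t)$ $s=3072k$ times, and read the row of each returned position. Let $V\in\mathbb R^{n\times h}$ be an orthonormal basis for the span of these rows and the rows of $B^t$.
> 2. Read $s'=512(k+s)$ independently chosen columns, taking $j$ with probability $\|V_j\|^2/h$. Let $G$ be the average of $hR\mathbf e_jV_j/\|V_j\|^2$.
> 3. Set $B^{t+1}=[B^t+GV^\top]_k$. (If $h=0$, skip step 2 and keep $B^t$.)
>
> Let $B$ be the median of $B^1,\dots,B^J$.
>
> *Phase 2.* Set $r=C_0k$, for a large integer constant $C_0$, and write $R=A-B$.
>
> 4. Call Draw$(B)$ $\lceil16r\ell\rceil$ times, and read the row and column of each returned position.
> 5. Let $V$ hold $r$ top eigenvectors of $\sum R_i^\top R_i/\|R_i\|^2$, summed over the returned positions with multiplicity. Define $U$ in the same way from the columns.
> 6. Let $R^\circ$ equal $R$ on the rows and columns read in step 4, and zero elsewhere. Let $G=\text{Core}(R-R^\circ,U,V,\lceil6nr\ell\rceil)$.
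>
> **Return** $\hat A=B+U(U^\top R^\circ V+G)V^\top$.

**Theorem 1.** *Let $A$ be any real $n\times n$ matrix with an envelope of size $\nu$. Algorithm 1 makes $O(nk\ell)$ queries and returns a matrix $\hat A$ of rank $O(k)$. With probability at least $1-\delta$,*
$$\|A-\hat A\|\le\sqrt{\frac{T_k+\nu}{k}} .$$

Nothing is assumed about the singular vectors, the gaps between singular values, or the signs of the eigenvalues. For a matrix of rank $k$ with entries in $[-1,1]$, the error is $\sqrt{n/k}$, although $\|A\|$ may be as large as $n$.

The proof has four ingredients. Lemma 1 shows that locating a badly predicted entry costs no more than reading a row. Lemma 2 turns contraction in expectation into a high-probability bound, so that one logarithm pays for both convergence and confidence. Lemma 3 gives the contraction in Phase 1. Lemma 4 analyzes Core.

**Lemma 1.** *Let $R=A-B$ and $F=\|R\|_F^2$. There is a number $0<\Phi\le6(F+\nu)$ such that Draw$(B)$ returns each $(i,j)$ with probability $r_{ij}^2/\Phi$.*

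*Proof.* The envelope gives $r_{ij}^2\le w_{ij}$, so the procedure is well defined. If $F=0$, take $\Phi=\nu$. Otherwise let $W=\sum w_{ij}$. Since $\|Z-B\|_F^2\le2n\nu+2F$, we have $W\le6n\nu+4F$.

A trial succeeds with probability $F/W$. Given success, its output has distribution $r_{ij}^2/F$. Some trial succeeds with probability
$$p=1-(1-F/W)^n\ge\frac{nF}{W+nF}.$$
Thus $\Phi=F/p\le F+W/n\le6(F+\nu)$. □

The algorithm never needs the value of $\Phi$.

**Lemma 2.** *Let $X^0,X^1,\dots$ be random matrices adapted to a filtration $(\mathcal F_t)$. Fix $X^*$, and let $f_t=\|X^t-X^*\|_F^2$. Suppose that $\theta>0$, $K\ge1$, $f_0\le K\theta$, and*
$$\mathbb E[f_{t+1}\mid\mathcal F_t]\le f_t/32+\theta .$$
*If $J\ge\log_2(K/\delta)$, then with probability at least $1-\delta$ the median $X$ of $X^1,\dots,X^J$ satisfies $\|X-X^*\|_F^2\le288\theta$.*

*Proof.* Put $\Theta=32\theta$ and $g_t=\max\{1,f_t/\Theta\}$. Call $t$ bad if $f_t>\Theta$, and let $N_t$ count the bad indices among $1,\dots,t$. Then
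$$\mathbb E\big[g_{t+1}16^{N_{t+1}-N_t}\mid\mathcal F_t\big]\le1+\frac{16}{\Theta}\,\mathbb E[f_{t+1}\mid\mathcal F_t]\le\frac32+\frac{f_t}{2\Theta}\le2g_t .$$
Hence $\mathbb E\,16^{N_J}\le2^JK$, and $\Pr(N_J\ge J/2)\le2^{-J}K\le\delta$.

Suppose that more than half of the indices are good. The ball around a good member then has radius at most $2\sqrt\Theta$, and so does the ball around the median. The latter ball contains a good member. Therefore $\|X-X^*\|_F\le3\sqrt\Theta$. □

**Lemma 3.** *With probability at least $1-\delta$, Phase 1 ends with $\|A-B\|_F^2\le2880(T_k+\nu)$.*

*Proof.* For every matrix $Y$ we have $\|Y-[Y]_k\|_F\le\|Y-[A]_k\|_F$. The triangle inequality then gives
$$\|A-[Y]_k\|_F^2\le\big(2\|A-Y\|_F+\sqrt{T_k}\big)^2\le8\|A-Y\|_F^2+2T_k.\tag{2}$$
In particular, $\|A-B^0\|_F^2\le8n\nu+2T_k$.

Condition on the past at round $t$, and let $F,\Phi$ be as in Lemma 1 for $R=A-B^t$. Let $Q$ hold $k$ top left singular vectors of $A$. For the analysis only, let $\Gamma$ be the average over the $s$ draws of $\Phi Q_i^\top R_i/\|R_i\|^2$, where an empty draw contributes zero. Then
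$$\mathbb E\Gamma=Q^\top R,\qquad\mathbb E\|\Gamma-Q^\top R\|_F^2\le\frac\Phi s\sum_i\|Q_i\|^2=\frac{k\Phi}s .$$
The rows of $Q(Q^\top B^t+\Gamma)$ lie in the span of $V$. The squared distance of this matrix from $A$ is $T_k+\|\Gamma-Q^\top R\|_F^2$. Consequently,
$$\mathbb E\|A(I-VV^\top)\|_F^2\le T_k+k\Phi/s .$$

Given $V$, the matrix $G$ of step 2 has mean $RV$, and $\mathbb E\|G-RV\|_F^2\le hF/s'$. Since $B^tVV^\top=B^t$,
$$A-(B^t+GV^\top)=A(I-VV^\top)+(RV-G)V^\top,$$
and the two terms are orthogonal. By (2) and $h\le k+s$,
$$\mathbb E\|A-B^{t+1}\|_F^2\le10T_k+\frac{48k(F+\nu)}s+\frac{8(k+s)F}{s'}\le\frac F{32}+10(T_k+\nu).$$
Apply Lemma 2 with $\theta=10(T_k+\nu)$ and $K=n$. □

**Lemma 4.** *Suppose that every row and column of $E$ has norm at most $\beta$. If $r\ge h$ and $N\ge6nr\ell$, then with probability at least $1-\delta$,*
$$\|\mathrm{Core}(E,U,V,N)-U^\top EV\|\le\beta\sqrt{h/r}.$$

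*Proof.* One sample $X=e_{ij}U_i^\top V_j/\pi_{ij}$ has mean $U^\top EV$. Since $2\|U_i\|\|V_j\|\le\|U_i\|^2+\|V_j\|^2$, it satisfies $\|X\|\le nh\beta$. Also,
$$\mathbb EXX^\top=\sum_{\pi_{ij}>0}\frac{e_{ij}^2\|V_j\|^2}{\pi_{ij}}U_i^\top U_i\preceq2nh\sum_i\|E_i\|^2U_i^\top U_i\preceq2nh\beta^2I,$$
and likewise for $\mathbb EX^\top X$. Apply Bernstein's inequality with $v=2nh\beta^2/N$, $\rho=2nh\beta/N$ and $x=\beta\sqrt{h/r}\le\beta$. The failure probability is at most $2he^{-N/(6nr)}\le\delta$. □

*Proof of Theorem 1.* Each round of Phase 1 makes $O(nk)$ queries, and Phase 2 makes $O(nk\ell)$. The output has rank at most $k+r$.

Condition on a matrix $B$ satisfying Lemma 3. Let $\Phi$ be given by Lemma 1, and put $\beta^2=\Phi/r$. Let $N=\lceil16r\ell\rceil$, and let $S$ be the sum in step 5 multiplied by $\Phi/N$. Then $\mathbb ES=R^\top R$ and $\operatorname{tr}S\le\Phi$.

Put $\Sigma=R^\top R+\beta^2I$. The matrix $\Sigma^{-1/2}(S+\beta^2I)\Sigma^{-1/2}$ has mean $I$. It is a sum of $N$ independent PSD matrices, each of norm at most $(r+1)/N$. By Chernoff's inequality, except with probability $\delta$,
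$$R^\top R\preceq2S+\beta^2I .$$
On the orthogonal complement of $V$, the eigenvalues of $S$ are at most $\operatorname{tr}S/r\le\beta^2$. Hence $\|R(I-VV^\top)\|\le\sqrt3\beta$. The same argument applies to $U$, and together they give
$$\|R-UU^\top RVV^\top\|\le2\sqrt3\,\beta .$$

A row or column of $R$ with norm greater than $\beta$ is selected by each draw with probability at least $1/r$. Except with probability $2ne^{-N/r}\le\delta$, all such rows and columns are read. Every row and column of $R-R^\circ$ then has norm at most $\beta$, so Lemma 4 bounds the error of $G$ by $\beta$.

Altogether, $\|A-\hat A\|\le5\beta$. Since $\Phi\le C(T_k+\nu)$, a large enough $C_0$ gives $25\beta^2\le(T_k+\nu)/k$. □

### 3.2 Adaptive Clustering Algorithm

Theorem 1 does not by itself give (1), because a matrix of spectral norm $\beta$ can have a row sum as large as $\beta\sqrt n$. We must also estimate the degrees. Estimating all of them at once leaves an error of order $n/k$, which is too large. However, an eigenvector is sensitive to $d_i$ only in proportion to its own $i$-th coordinate. We therefore let the current eigenvectors direct further queries, in the spirit of the sensitivity criterion of [23].

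We treat $q$ clusters directly. Let $P$ be the projection onto $\mathbf v_1,\dots,\mathbf v_q$.

In the algorithm, $\bar B$ is the matrix $B$ from Phase 1 with its entries clipped to $[0,1]$, and $R=A-\bar B$. An *$N$-sample estimate* of $d_i$ is $\sum_j\bar b_{ij}$ plus $n$ times the average of $N$ independent, uniformly chosen entries of $R_i$. It is unbiased, with variance at most $n\|R_i\|^2/N$.

> **Algorithm 2: Adaptive Clustering**
>
> **Input:** $k$, $q$, $\delta$.
>
> 1. Run Algorithm 1, and replace $\hat A$ by $(\hat A+\hat A^\top)/2$.
> 2. Sample $\lceil10k\ell\rceil$ independent uniform entries of each row $R_i$. Let $\hat\rho_i$ be $n/k$ plus $n$ times their average square. Put $\Lambda^2=\sum_i\hat\rho_i/k$.
> 3. Let $\bar d_i$ be a fresh $\lceil6\ell(n\hat\rho_i/\Lambda^2+k)\rceil$-sample estimate of $d_i$.
> 4. Let $P^0$ be any orthogonal projection of rank $q$, and let $J=\lceil\log_2(2n^2/\delta)\rceil$. For $t=0,\dots,J-1$:
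>    - Take a fresh $(1+\lfloor nk\,p^t_{ii}/q\rfloor)$-sample estimate of each $d_i$. Clip it to $[\bar d_i-\Lambda,\bar d_i+\Lambda]$, and call the result $\hat d_i$.
>    - Let $P^{t+1}$ project onto $q$ bottom eigenvectors of $\hat L=\operatorname{diag}(\hat d)-\hat A$.
>
> **Return** the median $\hat P$ of $P^1,\dots,P^J$. If $q=2$, also return a top unit eigenvector $\hat{\mathbf v}$ of $\hat P-\mathbf v_1\mathbf v_1^\top$.

**Theorem 2.** *Let $A$ be a similarity matrix, let $2\le q<n$, and suppose that $\gamma=\lambda_{q+1}-\lambda_q\ge Cn/k$. Algorithm 2 makes $O(nk\ell)$ queries, and with probability at least $1-\delta$,*
$$\|\hat P-P\|_F\le\frac{C\sqrt q}{\gamma}\sqrt{\frac{T_k+n}{k}} .$$
*For $q=2$, the error of $\hat{\mathbf v}$ is at most twice this bound.*

For a budget $b$ of order $nk\ell$ and $q=2$, the same algorithm therefore gives the following bounds, up to constants.

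| Similarity matrix | Bound on $T_k$ | Error of $\hat{\mathbf v}$ |
|---|---|---|
| Arbitrary | $n^2$ | $\sqrt{n^3\ell/b}\,/\gamma$ |
| PSD | $\sigma_{k+1}\operatorname{tr}A\le n^2/k$ | $n^2\ell/(b\gamma)$ |
| Entrywise within $n^{-1/2}$ of rank $k$ | $n$ | $\sqrt{n^2\ell/b}\,/\gamma$ |

In particular, if $A$ has constant rank and $\gamma=\Omega(n)$, then $O(n\log n)$ queries give error $O(n^{-1/2})$. It was observed in [23] that uniform sampling already needs only a near-linear budget for constant accuracy on well-clustered data. Adaptivity improves the accuracy which that budget provides.

The proof uses a uniform bound on the degrees, and a form of the Davis–Kahan inequality.

**Lemma 5.** *With probability at least $1-2\delta$, we have $|\bar d_i-d_i|\le\Lambda$ for all $i$, and*
$$\Lambda^2\le\tfrac32\big(\|R\|_F^2/k+n^2/k^2\big).$$

*Proof.* Put $\rho_i=\|R_i\|^2$, and recall that $|r_{ij}|\le1$. With $N=\lceil10k\ell\rceil$, the estimate $\hat\rho_i$ has mean $\rho_i+n/k$ and variance at most $n\rho_i/N$. Its centered summands are bounded by $n/N$. Bernstein's inequality gives
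$$\tfrac12(\rho_i+n/k)\le\hat\rho_i\le\tfrac32(\rho_i+n/k)$$
except with probability $2e^{-N/(10k)}\le\delta/n$. A union bound and a sum over $i$ give the bound on $\Lambda$.

Condition on these events. By construction, $\Lambda\ge n/k$. Hence $\bar d_i$ has variance at most $\Lambda^2/(3\ell)$, and its centered summands are bounded by $\Lambda/(3\ell)$. Bernstein's inequality gives $\Pr(|\bar d_i-d_i|>\Lambda)\le2e^{-\ell}=\delta/n$. □

**Lemma 6.** *Let $\hat L$ be symmetric with $\|\hat L-L\|\le\gamma/2$, and let $P'$ project onto $q$ bottom eigenvectors of $\hat L$. Then*
$$\|P'-P\|_F^2\le\frac8{\gamma^2}\|(\hat L-L)P\|_F^2 .$$

*Proof.* For $i\le q$,
$$(I-P')(\hat L-L)\mathbf v_i=(\hat L-\lambda_iI)(I-P')\mathbf v_i.$$
By Weyl's inequality, the eigenvalues of $\hat L-\lambda_iI$ on the range of $I-P'$ are at least $\gamma/2$. Take squared norms, sum over $i$, and use $\|P'-P\|_F^2=2\|(I-P')P\|_F^2$. □

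*Proof of Theorem 2.* Steps 1–3 make $O(nk\ell)$ queries, because $\sum_i\hat\rho_i/\Lambda^2=k$. Each round of step 4 makes at most $nk+n$, because $\operatorname{tr}P^t=q$.

Put $\mu^2=(T_k+n)/k$. Condition on the conclusions of Lemma 3, Theorem 1 and Lemma 5. Clipping $B$ and symmetrizing $\hat A$ do not increase their errors, so
$$\|R\|_F^2\le Ck\mu^2,\qquad\|\hat A-A\|\le\mu,\qquad\Lambda\le C(\mu+n/k).$$
We always have $\|\hat P-P\|_F\le\sqrt{2q}$. The claim is therefore trivial unless $\gamma$ exceeds a large constant times $\mu$. Together with the hypothesis on $\gamma$, this lets us assume that $\Lambda,\mu\le\gamma/60$.

In round $t$, let $\Xi=\operatorname{diag}(\hat d-d)$ and $f_t=\|P^t-P\|_F^2$. Each clipping interval contains $d_i$. Thus $\|\Xi\|\le2\Lambda$, and clipping does not increase the error of any estimate. Conditionally on the past,
$$\mathbb E\|\Xi P^t\|_F^2=\sum_ip^t_{ii}\,\mathbb E(\hat d_i-d_i)^2\le\frac qk\|R\|_F^2\le Cq\mu^2 .$$
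Moreover, $\|\hat L-L\|\le2\Lambda+\mu\le\gamma/2$, and
$$\|(\hat L-L)P\|_F\le\|\Xi P^t\|_F+2\Lambda\sqrt{f_t}+\mu\sqrt q .$$
Lemma 6 now gives
$$\mathbb E[f_{t+1}\mid\mathcal F_t]\le\frac{96\Lambda^2}{\gamma^2}f_t+\frac{Cq\mu^2}{\gamma^2}\le\frac{f_t}{32}+\frac{Cq\mu^2}{\gamma^2}.$$
Since $f_0\le2q$, $\gamma\le n$ and $\mu\ge1$, Lemma 2 applies with $K=2n^2$. This proves the bound on $\hat P$.

For $q=2$, the matrix $\hat{\mathbf v}\hat{\mathbf v}^\top$ is a nearest rank-one projection to $\hat P-\mathbf v_1\mathbf v_1^\top$. Hence
$$\min_\pm\|\hat{\mathbf v}\pm\mathbf v_2\|\le\|\hat{\mathbf v}\hat{\mathbf v}^\top-\mathbf v_2\mathbf v_2^\top\|_F\le2\|\hat P-P\|_F.\qquad\square$$

### 3.3 Low-Rank Approximation

A second call to Core, on the leading singular subspaces of $\hat A$, turns Theorem 1 into a nearly best approximation of rank $k$.

> **Algorithm 3: Low-Rank Approximation**
>
> **Input:** $k$, $\epsilon$, $\delta$, an envelope.
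>
> 1. Set $r=\lceil311k/\epsilon\rceil$. If $r\ge n$, read $A$ and return $[A]_k$. Otherwise, obtain $\hat A$ from Theorem 1 with $r$ in place of $k$, and put $\hat\sigma_i=\sigma_i(\hat A)$.
> 2. Let $h$ be the least integer in $[2k,r]$ with $\hat\sigma_{h+1}\le\hat\sigma_k/2$, or $h=r$ if there is none. Let $U,V$ hold the first $h$ left and right singular vectors of $\hat A$.
> 3. Set $\tilde H=U^\top\hat AV+\text{Core}(A-\hat A,U,V,\lceil6nr\ell\rceil)$.
>
> **Return** $X=U[\tilde H]_kV^\top$.

**Theorem 3.** *Let $A$ have an envelope of size $\nu$, and let $0<\epsilon\le1$. Algorithm 3 makes $O(nk\ell/\epsilon)$ queries and returns $X$ of rank at most $k$. With probability at least $1-\delta$,*
$$\|A-X\|_F^2\le(1+\epsilon)T_k+\epsilon\nu .$$

Thus every matrix with entries in $[-1,1]$ and $T_k\ge n$ admits a relative-error approximation within this budget. The condition asks only that the residual entries have root mean square at least $n^{-1/2}$.

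*Proof.* Put $\beta^2=(T_k+\nu)/r$, $H=U^\top AV$ and $e=\beta\sqrt{h/r}$. By Theorem 1 and Lemma 4, we may assume that $\|A-\hat A\|\le\beta$ and $\|\tilde H-H\|\le e$. By orthogonality,
$$\|A-X\|_F^2-T_k=\sum_{i\le k}\big(\sigma_i^2-\sigma_i(H)^2\big)+\xi,\tag{3}$$
where $\xi=\|H-[\tilde H]_k\|_F^2-\|H-[H]_k\|_F^2$.

*The sum in (3).* We use a quadratic residual bound of the kind in [19]. In the singular bases of $\hat A$, the matrix $A$ has diagonal blocks $H$ and $H'$, and off-diagonal blocks of norm at most $\beta$. Here $\|H'\|\le\hat\sigma_{h+1}+\beta$. Either $\hat\sigma_{h+1}\le\hat\sigma_k/2$, or $h=r$ and $\sigma_{r+1}^2\le T_k/(r-k)\le2\beta^2$. In both cases,
$$\|H'\|\le\sigma_k/2+4\beta.$$

Write $\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. For any $g>0$, the inequality $2\beta xy\le\beta^2x^2/g+gy^2$ shows that, in these bases and after reordering coordinates,
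$$\mathcal D(A)\preceq\big(\mathcal D(H)+(\beta^2/g)I\big)\oplus\big(\mathcal D(H')+gI\big).$$
Thus, for $i\le k$,
$$\sigma_i\le\max\{\sigma_i(H)+\beta^2/g,\ \|H'\|+g\}.$$
If $\sigma_i>16\beta$, take $g=\sigma_i/4$. The second term is then less than $\sigma_i$, so $\sigma_i^2-\sigma_i(H)^2\le8\beta^2$. Otherwise, $\sigma_i^2\le256\beta^2$. The sum in (3) is therefore at most $256k\beta^2$.

*The term $\xi$.* Let $Y=[\tilde H]_k-[H]_k$, which has rank at most $2k$, and let $\tau^2=\min\{T_k,2k\sigma_k^2\}$. Expanding $\xi$ gives the first inequality below, and the optimality of $[\tilde H]_k$ gives the second:
$$\|Y\|_F^2-2\tau\|Y\|_F\le\xi\le2\langle\tilde H-H,Y\rangle\le2e\sqrt{2k}\,\|Y\|_F .$$
Hence $\|Y\|_F\le2\tau+2e\sqrt{2k}$, and
$$\xi\le8ke^2+4\sqrt{2k}\,e\tau.$$

We claim that $h\tau^2\le68kr\beta^2$. If $h=2k$, this follows from $T_k\le r\beta^2$. If $h>2k$, then $\hat\sigma_h>\hat\sigma_k/2$, so $\sigma_k\le2\sigma_h+3\beta$. Since $h\sigma_h^2\le2T_k$, we get $h\sigma_k^2\le34r\beta^2$, which proves the claim.

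It follows that $\xi\le(8+4\sqrt{136})k\beta^2\le55k\beta^2$. The total in (3) is at most $311k\beta^2\le\epsilon(T_k+\nu)$. □

For the two classes studied in earlier work, an envelope can be found within the budget.

**Corollary 1.** *In each case below, $O(nk\ell/\epsilon)$ queries suffice to find, with probability at least $1-\delta$, a matrix $X$ of rank at most $k$ with the stated error. No bound on the entries is needed.*

1. *If $a_{ij}=\operatorname{dist}(x_i,y_j)$ for points of any metric space, then*
$$\|A-X\|_F^2\le(1+\epsilon)T_k+\epsilon\|A\|_F^2/n.$$
2. *If $A$ is PSD, then $\|A-X\|_F^2\le(1+\epsilon)T_k$.*

*Proof.* For part 1, use the triangle inequality as in [16]. Choose $i_0,j_0$ uniformly and independently, and take $Z=0$ and $m_{ij}=a_{ij_0}+a_{i_0j_0}+a_{i_0j}$. Then $\mathbb E\|M\|_F^2\le9\|A\|_F^2$. The best of $\lceil\log_2(1/\delta)\rceil$ such choices has $\nu\le18\|A\|_F^2/n$, except with probability $\delta$.

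For part 2, recursive Nyström sampling [20] uses $O(nk\ell)$ entries and returns $0\preceq Z\preceq A$ with $\|A-Z\|\le\frac1k\sum_{i>k}\sigma_i$, except with probability $\delta$. The $i$-th largest eigenvalue of $A-Z$ is also at most $\sigma_i$. Thus
$$\operatorname{tr}(A-Z)\le2\sum_{i>k}\sigma_i\le2\sqrt{nT_k}.$$
The envelope $m_{ij}=\sqrt{(a_{ii}-z_{ii})(a_{jj}-z_{jj})}$ therefore has $\nu\le4T_k$.

In both cases, apply Theorem 3 with $\epsilon$ rescaled. □

Part 2 is the guarantee of [2], here with a single logarithmic factor.

## 4 Lower Bounds

In this section $n$ is a multiple of four, algorithms may be randomized, and the *gap* is $\lambda_3-\lambda_2$. The first theorem matches the errors in Theorem 1 and in Theorem 2 for $q=2$.

**Theorem 4.** *Let $C\le k\le n/(C\log n)$, $0\le T\le n^2$ and $C(\sqrt{T/k}+n/k)\le\gamma\le n/8$. Put $\mu=\sqrt{(T+n)/k}$, and consider the similarity matrices with $T_k\le T$ and gap at least $\gamma$. No algorithm with at most $cnk$ queries estimates $\mathbf v_2$ to error $c\mu/\gamma$ with probability $0.99$ on each of them. The same holds for estimating $A$ to spectral error $c\mu$.*

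The second theorem shows that, at $\delta=1/n$, the budget in Theorem 1 and the condition $\gamma\ge Cn/k$ in Theorem 2 are optimal up to constants.

**Theorem 5.** *Consider algorithms that must succeed with probability $1-1/n$ on similarity matrices of rank at most four.*

1. *For $C\le k\le n/(C\log n)$, spectral error $\sqrt{n/k}$ requires $cnk\log n$ queries.*
2. *For $C\log n\le\gamma\le n/C$, estimating $\mathbf v_2$ to error $1/2$, given that the gap is at least $\gamma$, requires $c(n^2/\gamma)\log n$ queries.*

The third theorem shows that adaptivity is needed.

**Theorem 6.** *Let $n\le b\le cn^2$, and consider the similarity matrices with rank at most four and gap at least $n/5$. No non-adaptive algorithm with $b$ queries estimates $\mathbf v_2$ to error $cn/b$ with probability $1/2$ on each of them. The same holds for estimating $A$ to spectral error $c\sqrt{n^3/b}$.*

On this class, error $O(n^{-1/2})$ for $\mathbf v_2$ thus needs $\Omega(n^{3/2})$ non-adaptive queries, whereas Theorem 2 uses $O(n\log n)$ adaptive ones.

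All three proofs perturb the same matrix. Split the objects into two halves of size $m=n/2$. For $1\le g\le n/4$, let $A^0$ equal $1/4$ between the halves and $1/4+2g/n$ within them, including the diagonal. It has rank two. Let $\mathbf u$ equal $1/\sqrt n$ on the first half and $-1/\sqrt n$ on the second. The Laplacian of $A^0$ has eigenvalue $0$ on $\mathbf 1$, $n/4$ on $\mathbf u$, and $n/4+g$ on their orthogonal complement. The projection $\Pi$ onto that complement subtracts the mean within each half.

Adding an $m\times m$ matrix $Y$ and its transpose to the off-diagonal blocks changes the Laplacian by a matrix $L_Y$, with
$$L_Y\mathbf u=\frac2{\sqrt n}\big(Y\mathbf 1,\,-Y^\top\mathbf 1\big).\tag{4}$$
We orient $\mathbf v_2$ and its estimates to have nonnegative inner product with $\mathbf u$, and fix $\eta=1/400$.

**Lemma 7.** *Suppose that $|y_{ij}|\le1/4$ and $\|L_Y\|\le\eta g$. Then the perturbed matrix has gap at least $0.8g$, we have $\langle\mathbf v_2,\mathbf u\rangle\ge1-2\eta$, and*
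$$\|g\Pi\mathbf v_2+\Pi L_Y\mathbf u\|\le4\eta\|L_Y\mathbf u\| .$$

*Proof.* Weyl's inequality gives the gap, and $|\lambda_2-n/4|\le\eta g$. Write $\mathbf v_2=\alpha\mathbf u+\mathbf w$ with $\mathbf w=\Pi\mathbf v_2$. Applying $\Pi$ to the eigenvalue equation gives
$$g\mathbf w+\alpha\Pi L_Y\mathbf u=(\lambda_2-n/4)\mathbf w-\Pi L_Y\mathbf w .$$
The right side has norm at most $2\eta g\|\mathbf w\|$. Hence $g\|\mathbf w\|\le1.25\|L_Y\mathbf u\|$, and $1-\alpha\le\|\mathbf w\|\le1.25\eta$. Substituting both bounds into the same identity proves the lemma. □

In particular, an estimate with error at most $1/2$ is oriented consistently with $\mathbf v_2$.

*Proof of Theorem 4.* We follow Assouad's method. Take $g=2\gamma$, and let $\omega_1,\dots,\omega_m$ be independent Bernoulli$(p)$ bits. Given $\omega$, the entries of $Y$ are independent, with the following laws.

- If $T\ge n$, take $p=1/2$ and $a=\sqrt T/(4n)$. Let $y_{ij}\in\{-a,a\}$ have mean $a\omega_i/(2\sqrt k)$. Put $\Delta=\sqrt{T/k}/16$.
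- If $T<n$, take $p=k/(8m)$. Let $y_{ij}=1/4$ with probability $\omega_i/(2k)$, and $y_{ij}=0$ otherwise. Put $\Delta=n/(16k)$.

In both cases, $Y=(\Delta/m)\omega\mathbf 1^\top+Y'$, where $Y'$ is centered given $\omega$. Direct calculation gives
$$\mu^2\le2048p\Delta^2,\qquad|y_{ij}|\le\frac{2k\Delta}m,$$
$$\operatorname{Var}(y_{ij}\mid\omega)\le\frac{4k\Delta^2}{m^2},\qquad\mathbb E\operatorname{Var}(y_{ij}\mid\omega)\le\frac{8pk\Delta^2}{m^2}.$$

*Typical instances.* Write $|\omega|=\sum_i\omega_i$. For large $C$, the following hold together with probability at least $0.99$.

(a) $|\omega|\le2pm$ and $\big||\omega|-pm\big|\le\eta m\sqrt p$. This follows from Chebyshev's inequality, since $pm\ge k/8$.

(b) $\|Y'\mathbf 1\|^2+\|Y'^\top\mathbf 1\|^2\le\eta^2pm\Delta^2$. The left side has expectation at most $16pk\Delta^2$, so this follows from Markov's inequality.

(c) $\|L_Y\|\le3\Delta\le\eta g$. The conditional mean of $L_Y$ has norm at most $2\Delta$. Bernstein's inequality, with $v=16k\Delta^2/m$ and $\rho=8k\Delta/m$, bounds the remainder by $\Delta$ except with probability $2ne^{-m/(38k)}$.

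Such an instance has gap at least $\gamma$, by Lemma 7. In the first case $T_k\le2m^2a^2\le T$. In the second, its rank is at most $2+2|\omega|\le k$. So it belongs to the class in the theorem.

*An accurate output reveals $\omega$.* By (4), (a) and (b),
$$\|L_Y\mathbf u\|\le8\Delta\sqrt{pm/n}.$$
Given $\hat{\mathbf v}$, let $\mathbf x$ be the first half of
$$p\mathbf 1-\frac{g\sqrt n}{2\Delta}\Pi\hat{\mathbf v}.$$
If $\hat{\mathbf v}$ has error at most $c\mu/\gamma$, then Lemma 7 and (4) give
$$\|\mathbf x-\omega\|\le\frac{\big||\omega|-pm\big|}{\sqrt m}+\frac{\|Y'\mathbf 1\|}{\Delta}+(16\eta+64c)\sqrt{pm}\le0.1\sqrt{pm}$$
for small $c$.

Given instead a matrix $\hat A$ with error at most $c\mu$, let $\hat Y$ be the upper right block of $\hat A-A^0$, and put $\mathbf x=\hat Y\mathbf 1/\Delta$. Then $\|\mathbf x-\omega\|\le(\eta+46c)\sqrt{pm}\le0.1\sqrt{pm}$.

Round $\mathbf x$ to bits $\hat\omega$. Let $N_-$ count the missed ones and $N_+$ the false ones. If the algorithm existed, then $N_-+N_+\le0.04pm$ would hold with probability at least $0.98$. On the remaining event, use $N_-\le|\omega|$, $N_+\le m$ and $\mathbb E|\omega|^2\le2(pm)^2$. By Cauchy–Schwarz,
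$$\mathbb E\Big[N_-+\frac p{1-p}N_+\Big]\le(0.04+0.2+0.04)pm.\tag{5}$$

*The queries do not reveal $\omega$.* Let $n_i$ count the distinct entries queried in row $i$ of $Y$. In both constructions, the Kullback–Leibler divergence of an entry's law under $\omega_i=0$ from its law under $\omega_i=1$ is at most $1/k$. Condition on the other rows and apply the chain rule. The divergence between the two laws of the algorithm's transcript is then at most
$$\mathbb E[n_i\mid\omega_i=0]/k\le2\,\mathbb En_i/k.$$
Pinsker's inequality gives
$$\Pr(\hat\omega_i=0\mid\omega_i=1)+\Pr(\hat\omega_i=1\mid\omega_i=0)\ge1-\sqrt{\mathbb En_i/k}.$$
Multiply by $p$ and sum over $i$. Since $\sum_in_i\le cnk$, the left side of (5) is at least $(1-\sqrt{2c})pm$. For small $c$, this is a contradiction. □

*Proof of Theorem 5.* Choose a uniform center in the first quarter of the objects, and a uniform set of $t$ leaves in the second quarter, where $\log n\le t\le n/8$. Obtain $A^1$ from $A^0$ by subtracting $1/4$ on the edges of this star. Its rank is at most four.

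For part 1, take $g=1$ and $t=\lfloor64n/k\rfloor+1$. Then $\|A^1-A^0\|=\sqrt t/4>2\sqrt{n/k}$.

For part 2, take $g=\gamma$ and $t=\lceil8\gamma\rceil$. The Laplacian of the unweighted star annihilates $\mathbf 1$ and $\mathbf u$. It has one eigenvalue $t+1$, and all its others are at most one. Thus $A^1$ has $0<\lambda_2\le n/4-\gamma$ and $\lambda_3=n/4$, and its second eigenvector is orthogonal to $\mathbf u$.

In either part, no output is correct for both $A^0$ and $A^1$. Suppose that the algorithm makes $b\le n^2\log n/(128t)$ queries. Fix random bits for which it succeeds on $A^0$. In that run, let $n_i$ count the queried pairs joining $i$ to the second quarter. The probability that the star avoids all these queries is at least the average over centers $i$ of $(1-8n_i/n)_+^t$. By convexity, this is at least
$$(1-32b/n^2)^t\ge e^{-64bt/n^2}\ge n^{-1/2}.$$
When the star is missed, the algorithm fails on $A^1$. Its average failure probability on $A^1$ is therefore at least $(1-1/n)n^{-1/2}>1/n$. □

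*Proof of Theorem 6.* Take $g=n/4$, $a=\eta/4$ and $s=\lfloor m^2/(100b)\rfloor\ge1$. Let $S$ be a uniform $s$-subset of the first half. Let $\omega\in\{-1,1\}^m$ consist of $m/2$ independent uniform signs, followed by their negatives. Put
$$Y=a\mathbf 1_S\omega^\top.$$
Then $Y\mathbf 1=0$, $Y^\top\mathbf 1=as\,\omega$, and $\|L_Y\|\le as+a\sqrt{sm}\le\eta g$. The perturbed matrix has rank at most four and, by Lemma 7, gap at least $n/5$.

Given $\hat{\mathbf v}$, let $\mathbf x$ be the second half of $\frac{g\sqrt n}{2as}\Pi\hat{\mathbf v}$. Lemma 7 and (4) give
$$\|\mathbf x-\omega\|\le4\eta\sqrt m+\frac{g\sqrt n}{2as}\|\hat{\mathbf v}-\mathbf v_2\| .$$
Given $\hat A$, define $\hat Y$ as before and put $\mathbf x=\hat Y^\top\mathbf 1_S/(as)$. Then
$$\|\mathbf x-\omega\|\le\frac{\|\hat A-A\|}{a\sqrt s}.$$
Since $s$ is of order $n^2/b$, either accuracy in the theorem implies $\|\mathbf x-\omega\|\le0.1\sqrt m$, for small $c$. The signs of $\mathbf x$ are then wrong in at most $0.01m$ places.

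The query positions are independent of $S$. The expected number of queries to nonzero entries of $Y$ is therefore at most $bs/m\le m/100$. With probability at least $0.9$, at least $0.4m$ of the independent signs are never observed. Given $S$, the observations and the algorithm's random bits, these signs remain independent and uniform, while $\mathbf x$ is fixed. The hypothesis $n\le cn^2$ makes $n$ large, so $\mathbf x$ gets at least $0.1m$ of them wrong with conditional probability at least $0.9$. The average success probability is thus at most $0.2$. □
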